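\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\tE}{\widetilde{\mathsf{E}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Lipschitz regularity of an annuitization boundary]{A short proof that the free boundary of an annuity purchase is locally Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

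\begin{abstract}
An individual whose wealth follows a geometric Brownian motion must convert it into a life annuity by a date $T$. De Angelis and Stabile proved that the optimal stopping boundary of this problem is locally Lipschitz on $[0,T)$, for continuously differentiable mortality forces and under sign conditions on the two coefficients of the gain from waiting. We give a short proof of their theorem that needs no regularity of the value function. The boundary is written, like a Gittins index, as an infimum or a supremum of ratios indexed by stopping times, and elementary estimates show that these ratios share a local Lipschitz constant. The argument also applies when the coefficient of wealth changes sign, provided the other coefficient does not vanish. There is then still a single boundary, possibly infinite, whose reciprocal is locally Lipschitz.
\end{abstract}

\maketitle

\section{Introduction}

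Buying a life annuity protects a retiree from outliving her savings, at the price of giving up the returns on those savings for good. The study of this trade-off goes back to Yaari \cite{Y}, and the choice of the purchase date is naturally a problem of optimal stopping. Milevsky and Young \cite{MY} analyse it with a utility criterion and age-dependent mortality. Hainaut and Deelstra \cite{HD} maximise expected discounted cashflows and compute the purchase threshold numerically. A model with stochastic mortality can be found in \cite{BDS}.

This paper concerns the model of De Angelis and Stabile \cite{DS}, where wealth is a geometric Brownian motion and the mortality forces are deterministic $C^1$ functions of age. Postponing the purchase at time $t$, with wealth $x$, produces a gain at a rate of the form $g(t)x+K\ell(t)$. The main theorem of \cite{DS} (Theorem 4.8 there) deals with coefficients $g$ and $K\ell$ of constant and opposite signs before the horizon $T$. It states that the boundary $t\mapsto b(t)$ between waiting and buying is locally Lipschitz on $[0,T)$. Since $b$ need not be monotone, this fact is the basis on which \cite{DS} obtains the $C^1$ regularity of the value function and an integral equation for $b$.

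The proof in \cite{DS} builds on work by Soner and Shreve \cite{SS} and on its probabilistic counterpart \cite{DS2}. One estimates the gradient of the value of waiting, applies the implicit function theorem to its level curves, and lets those curves converge to $b$. When the stopping region lies above the boundary, a further argument is needed to show that $b$ is finite. Level curves are also the tool in recent work on other stopping problems, both probabilistic \cite{A,CE} and analytic \cite{HJO}. We are not aware of another proof of the theorem in \cite{DS}.

Here we work with $b$ directly. For a \emph{fixed} stopping time $\tau$, the expected gain from waiting until $\tau$ is affine in the initial wealth, so it vanishes at one break-even level $R_\tau(t)$. Waiting is worthwhile if and only if some $\tau$ gives a positive gain. Hence $b=\inf_\tau R_\tau$ or $b=\sup_\tau R_\tau$, according to the sign of $g$. In $R_\tau(t)$ the variable $t$ appears only in an exponential factor and in the endpoints of two ordinary integrals. One-variable calculus, together with an inequality between the means of $\tau$ under two equivalent measures, shows that the functions $R_\tau$ are locally bounded and locally Lipschitz, uniformly in $\tau$. Existence, finiteness and Lipschitz continuity of $b$ follow at once, for both signs of $g$.

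Describing a stopping threshold by an extremal ratio is a classical idea. It defines the Gittins index \cite{G,K}, and it underlies the representation theorem of Bank and El Karoui \cite{BE} and the stopping signals of \cite{BF,BB} for payoffs with a linear parameter. In our case that parameter is the initial wealth. From \cite{DS} we take the reduction to a running gain, the change of measure, and the insight that the two means of a stopping time have to be compared. Our contribution is to make this comparison for \emph{all} stopping times up to the horizon (Lemma \ref{lem:means}) and to read the time regularity of $b$ off the ratios.

Section \ref{sec:form} recalls the model and Section \ref{sec:gain} contains the estimates. The theorem is proved in Section \ref{sec:bdry}, where we also obtain the limit of $b$ at $T$, with a rate, when $g(T)\neq0$. In Section \ref{sec:final} we remove the sign condition on $g$, assuming that $K\ell$ does not vanish. This gives the shape of the stopping region, and the regularity of its boundary, in two cases left open in \cite[Sec.~6]{DS}.

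\section{Problem formulation}\label{sec:form}

\subsection{Financial and demographic models}
Fix $T\in(0,\infty)$. Let $B$ be a Brownian motion on $(\Omega,\cF,\PP)$, with augmented natural filtration $(\cF_s)_{s\ge0}$. Wealth is held in a fund with mean return $\theta$, dividend rate $\alpha$ and volatility $\sigma>0$. Starting from $x>0$, it equals
\begin{equation}\label{X}
X^x_s=xe^{\kappa s}Z_s,\qquad\text{where}\quad\kappa:=\theta-\alpha,\quad Z_s:=\exp\big(\sigma B_s-\tfrac12\sigma^2s\big).
\end{equation}
We denote by $\tP$ the probability measure on $\cF_T$ with density $Z_T$ with respect to $\PP$, and by $\tE$ its expectation. By optional sampling, its density on $\cF_\tau$ is $Z_\tau$ for every stopping time $\tau\le T$.

The individual has age $\eta>0$ at time zero. She uses a mortality force $\mu^S$ and a discount rate $\rho>0$, while the insurer uses $\mu^O$ and $\widehat\rho>0$. The following hypothesis is \cite[Assumption 3.1]{DS} and is in force throughout.

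\begin{assumption}\label{ass:mu}
The functions $\mu^S,\mu^O:[0,\infty)\to[0,\infty)$ are of class $C^1$.
\end{assumption}

Set $r(t):=\rho+\mu^S(\eta+t)$ and $\widehat r(t):=\widehat\rho+\mu^O(\eta+t)$. The values that the two parties assign to a unit annuity bought at time $t$, and their ratio, are
\[
a^S(t):=\int_t^\infty e^{-\int_t^sr(u)du}ds,\qquad
a^O(t):=\int_t^\infty e^{-\int_t^s\widehat r(u)du}ds,\qquad
f(t):=\frac{a^S(t)}{a^O(t)}.
\]
Since $(a^S)'=ra^S-1$ and $(a^O)'=\widehat ra^O-1$, the function $f$ is of class $C^2$.

\subsection{The optimisation problem}
Let $K\in\mathbb R$ be the fee charged at purchase (an incentive if negative), and put
\[
G(t,x):=f(t)(x-K),\qquad\beta(t):=\alpha+\mu^S(\eta+t),\qquad D(t):=e^{-\int_0^tr(u)du}.
\]
The value function of \cite[eq.~(2.7)]{DS} is defined on $[0,T]\times(0,\infty)$ by
\[
V(t,x):=\frac1{D(t)}\sup_{0\le\tau\le T-t}\EE\bigg[\int_0^\tau D(t+s)\beta(t+s)X^x_s\,ds+D(t+\tau)G(t+\tau,X^x_\tau)\bigg],
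\]
where $\tau$ ranges over stopping times. Apply It\^o's formula to $D(t+s)G(t+s,X_s^x)$. The stochastic integral is a square integrable martingale, so the discounted value of waiting $w:=D\,(V-G)$ satisfies
\begin{equation}\label{w}
w(t,x)=\sup_{0\le\tau\le T-t}\EE\bigg[\int_0^\tau D(t+s)\big(g(t+s)X^x_s+K\ell(t+s)\big)ds\bigg],
\end{equation}
with
\[
g:=f'+\beta(1-f)+(\theta-\rho)f,\qquad\ell:=rf-f'.
\]
The functions $D$, $g$ and $\ell$ belong to $C^1([0,T])$, and $D>0$. We need nothing else from the demographic model.

Taking $\tau=0$ gives $w\ge0$. The continuation and stopping regions are $\cC:=\{w>0\}$ and $\cS:=\{w=0\}$, and we write $\cS_t:=\{x>0:(t,x)\in\cS\}$.

\section{Properties of the expected gain}\label{sec:gain}

We first move the dependence on the horizon from the stopping times to the integrals. Let $\cT$ be the set of stopping times $\tau$ with $0\le\tau\le T$ and $\EE\tau>0$. This set does not depend on $t$. For $\varphi\in C^1([0,T])$ define
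\[
I_\varphi(t,u):=\int_t^{(t+u)\wedge T}\varphi(s)\,ds,\qquad t,u\in[0,T].
\]
With $p(s):=e^{\kappa s}D(s)g(s)$ and $q(s):=D(s)K\ell(s)$, set
\begin{equation}\label{AN}
A_\tau(t):=e^{-\kappa t}\,\frac{\tE\,I_p(t,\tau)}{\EE\tau},\qquad
N_\tau(t):=\frac{\EE\,I_q(t,\tau)}{\EE\tau},\qquad\tau\in\cT.
\end{equation}
Since $\{\tau>s\}\in\cF_s$, we have $\EE[Z_s\mathbf 1_{\{\tau>s\}}]=\tP(\tau>s)$. By \eqref{X} and Fubini's theorem, the expectation in \eqref{w} at the stopping time $\tau\wedge(T-t)$ is therefore $\big(xA_\tau(t)+N_\tau(t)\big)\EE\tau$. Every stopping time admissible in \eqref{w} is either of this form or a.s.\ zero. Consequently
\begin{equation}\label{crit}
(t,x)\in\cC\iff xA_\tau(t)+N_\tau(t)>0\ \text{ for some }\tau\in\cT.
\end{equation}

The next lemma is the only probabilistic estimate in the paper.

\begin{lemma}\label{lem:means}
Let $h\in(0,T]$ and $\lambda:=\sigma\sqrt h+\frac12\sigma^2h$. Every stopping time $\tau\le h$ satisfies
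\[
e^{-\lambda}\,\EE\tau\le\tE\tau\le e^{\lambda}\,\EE\tau .
\]
\end{lemma}

\begin{proof}
We have $\EE[\tau^2]\le h\,\EE\tau$, and $\EE[B_\tau^2]=\EE\tau$ by optional sampling. The Cauchy--Schwarz inequality gives $\EE|\tau B_\tau|\le\sqrt h\,\EE\tau$, so that
\[
\EE[\tau\log Z_\tau]=\sigma\,\EE[\tau B_\tau]-\tfrac12\sigma^2\,\EE[\tau^2]\ge-\lambda\,\EE\tau .
\]
Using $e^y\ge1+y$ with $y=\lambda+\log Z_\tau$, we obtain
\[
e^{\lambda}\,\tE\tau=\EE\big[\tau e^{\lambda}Z_\tau\big]\ge\EE\big[\tau(1+\lambda+\log Z_\tau)\big]\ge\EE\tau .
\]
By Girsanov's theorem, $W_s:=\sigma s-B_s$ is an $(\cF_s)$-Brownian motion on $[0,T]$ under $\tP$. The density of $\PP$ with respect to $\tP$ on $\cF_\tau$ is $1/Z_\tau=\exp(\sigma W_\tau-\frac12\sigma^2\tau)$. Thus the same computation applies with the two measures interchanged, and it gives $e^\lambda\,\EE\tau\ge\tE\tau$.
\end{proof}

\begin{proposition}\label{prop:unif}
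Let $0<\delta<T/2$ and $J:=[0,T-2\delta]$. There are constants $c,C\in(0,\infty)$ such that the following hold for all $\tau\in\cT$.
\begin{itemize}
\item[(a)] On $J$, the functions $A_\tau$ and $N_\tau$ are $C$-Lipschitz and satisfy $|A_\tau|,|N_\tau|\le C$.
\item[(b)] If $g$ has no zero in $[0,T)$, then on $J$ the function $A_\tau$ has the sign of $g$ and $|A_\tau|\ge c$.
\item[(c)] If $K\ell$ has no zero in $[0,T)$, then on $J$ the function $N_\tau$ has the sign of $K\ell$ and $|N_\tau|\ge c$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\varphi\in\{p,q\}$ and $u\in[0,T]$, and write $\|\cdot\|$ for the supremum norm on $[0,T]$. The map $t\mapsto I_\varphi(t,u)$ is continuous and piecewise $C^1$ on $J$, with
\[
\partial_tI_\varphi(t,u)=
\begin{cases}
\varphi(t+u)-\varphi(t),&t+u<T,\\
-\varphi(t),&t+u>T.
\end{cases}
\]
In the second case $u/\delta>1$. Hence, for $t,t'\in J$,
\begin{equation}\label{upper}
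|I_\varphi(t,u)|\le\|\varphi\|\,u,\qquad
|I_\varphi(t,u)-I_\varphi(t',u)|\le\Big(\|\varphi'\|+\frac{\|\varphi\|}{\delta}\Big)u\,|t-t'|.
\end{equation}
Suppose now that $\varphi$ has no zero in $[0,T)$. Let $\epsilon\in\{-1,1\}$ be its sign there, and let $m:=\min_{[0,T-\delta]}|\varphi|>0$. Keeping only the integral over $[t,t+(u\wedge\delta)]$, we get
\begin{equation}\label{lower}
\epsilon\,I_\varphi(t,u)\ge m\,(u\wedge\delta)\ge\frac{m\delta}{T}\,u,\qquad t\in J.
\end{equation}

All three bounds are linear in $u$. Put $u=\tau$, apply $\tE$ if $\varphi=p$ and $\EE$ if $\varphi=q$, and divide by $\EE\tau$. For $\varphi=q$ this proves the claims about $N_\tau$. For $\varphi=p$ there remains the factor $\tE\tau/\EE\tau$, which lies between two positive constants by Lemma \ref{lem:means} with $h=T$. This proves the claims for $e^{\kappa t}A_\tau(t)$. They pass to $A_\tau$ because $e^{-\kappa t}$ is smooth and positive on the compact interval $J$.
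\end{proof}

\section{Properties of the optimal boundary}\label{sec:bdry}

Wherever $g(t)\ne0$, define $\gamma(t):=-K\ell(t)/g(t)$. In this section we impose the following sign conditions.

\begin{assumption}\label{ass:g}
Either {\bf(i)} $g>0$ on $[0,T)$, or {\bf(ii)} $g<0$ on $[0,T)$. In both cases, $\gamma>0$ on $[0,T)$.
\end{assumption}

These conditions are implied by \cite[Assumption 4.3]{DS}. That assumption prescribes the sign of $g$ on $(0,T)$ and requires $\gamma>0$ on $[0,T]$, with $\gamma(T)$ understood as a limit. In particular $\gamma(0)$ is defined, so $g(0)\neq0$ (for the reading $\gamma(0)=+\infty$ see Remark \ref{rem:zero}). As in \cite{DS}, $g$ may vanish at $T$. We do not need $\gamma$ to have a limit there.

By Proposition \ref{prop:unif}(b), each $\tau\in\cT$ has a well-defined break-even level
\begin{equation}\label{R}
R_\tau(t):=-\frac{N_\tau(t)}{A_\tau(t)}=-e^{\kappa t}\,\frac{\EE\,I_q(t,\tau)}{\tE\,I_p(t,\tau)},\qquad t\in[0,T).
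\end{equation}
The next statement contains \cite[Theorem 4.8]{DS}, together with the existence of the boundary.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mu} and \ref{ass:g} hold. For every $t\in[0,T)$ we have
\begin{align*}
\cS_t&=(0,b(t)]&&\text{with}\quad b(t):=\inf_{\tau\in\cT}R_\tau(t)&&\text{in case (i)},\\
\cS_t&=[b(t),\infty)&&\text{with}\quad b(t):=\sup_{\tau\in\cT}R_\tau(t)&&\text{in case (ii)}.
\end{align*}
In both cases the optimal boundary $b$ is finite, strictly positive and locally Lipschitz continuous on $[0,T)$.
\end{theorem}

\begin{proof}
Take $J$, $c$ and $C$ as in Proposition \ref{prop:unif}. The functions $g$ and $K\ell=-\gamma g$ have no zero in $[0,T)$ and have opposite signs. Therefore, for all $\tau\in\cT$ and $t,t'\in J$, we have $c/C\le R_\tau(t)\le C/c$ and
\begin{align*}
|R_\tau(t)-R_\tau(t')|
&\le\frac{|N_\tau(t)-N_\tau(t')|}{|A_\tau(t)|}+\frac{|N_\tau(t')|\,|A_\tau(t)-A_\tau(t')|}{|A_\tau(t)A_\tau(t')|}\\
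&\le\Big(\frac Cc+\frac{C^2}{c^2}\Big)|t-t'|.
\end{align*}
These bounds do not depend on $\tau$, so they also hold for $\inf_\tau R_\tau$ and $\sup_\tau R_\tau$. As $\delta$ is arbitrary, $b$ is finite, strictly positive and locally Lipschitz on $[0,T)$.

Finally, $xA_\tau(t)+N_\tau(t)=A_\tau(t)\big(x-R_\tau(t)\big)$, and $A_\tau$ has the sign of $g$. In case (i), \eqref{crit} says that $(t,x)\in\cC$ if and only if $x>R_\tau(t)$ for some $\tau$, that is, $x>b(t)$. In case (ii) it says that $(t,x)\in\cC$ if and only if $x<R_\tau(t)$ for some $\tau$, that is, $x<b(t)$.
\end{proof}

The same formula gives the terminal value of the boundary.

\begin{proposition}\label{prop:limit}
Let Assumptions \ref{ass:mu} and \ref{ass:g} hold, and suppose that $g(T)\ne0$. Then $b(t)=\gamma(T)+O(\sqrt{T-t}\,)$ as $t\uparrow T$.
\end{proposition}

\begin{proof}
Let $h:=T-t$. Replacing $\tau$ with $\tau\wedge h$ leaves $R_\tau(t)$ unchanged, so we may assume $\tau\le h$. Then $|I_\varphi(t,\tau)-\varphi(T)\tau|\le\|\varphi'\|h\tau$ for $\varphi\in\{p,q\}$. Since $p(T)\neq0$ and $-e^{\kappa T}q(T)/p(T)=\gamma(T)$, formula \eqref{R} and Lemma \ref{lem:means} give
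\[
R_\tau(t)=\big(\gamma(T)+O(h)\big)\frac{\EE\tau}{\tE\tau}=\gamma(T)+O(\sqrt h\,)\qquad\text{as }h\downarrow0,
\]
uniformly in $\tau$. Now take the infimum or the supremum over $\tau$.
\end{proof}

\begin{remark}
In \cite[Proposition 4.10]{DS} the limit $b(T-)=\gamma(T)$ is obtained assuming that $(1+\gamma)/g_0$ is integrable on $(0,T)$, for a certain function $g_0$ with $0<g_0\le|g|$. Since $g$ is Lipschitz, that hypothesis forces $g(T)\ne0$. Proposition \ref{prop:limit} thus contains that result. The $C^1$ regularity of $V$ and the integral equation for $b$ are deduced in \cite{DS} from the Lipschitz property and this limit. We do not repeat those deductions.
\end{remark}

\section{Final remarks and extensions}\label{sec:final}

\subsection{Changes of sign in $g$}
In Theorem \ref{thm:main} we solved \eqref{crit} for $x$. Solving it for $1/x$ makes the sign of $g$ irrelevant. Below we use the conventions $1/0=\infty$ and $1/\infty=0$.

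\begin{theorem}\label{thm:ext}
Let Assumption \ref{ass:mu} hold, and suppose that $K\ell$ has no zero in $[0,T)$. Then there is a function $b:[0,T)\to(0,\infty]$ such that, for $t\in[0,T)$,
\[
\cS_t=\{x>0:x\le b(t)\}\ \text{ if }K\ell<0,\qquad
\cS_t=\{x>0:x\ge b(t)\}\ \text{ if }K\ell>0,
\]
and $1/b$ is locally Lipschitz on $[0,T)$. In particular, $\{b<\infty\}$ is relatively open in $[0,T)$ and $b$ is locally Lipschitz on that set.
\end{theorem}

\begin{proof}
Put $Q_\tau:=-A_\tau/N_\tau$. By parts (a) and (c) of Proposition \ref{prop:unif}, the quotient estimate in the proof of Theorem \ref{thm:main} applies with $A_\tau$ and $N_\tau$ interchanged. So the functions $Q_\tau$ are bounded and Lipschitz on each $J$, uniformly in $\tau$. Define $k:=\sup_\tau Q_\tau$ if $K\ell<0$, and $k:=\inf_\tau Q_\tau$ if $K\ell>0$. Then $k$ is finite and locally Lipschitz on $[0,T)$.

We have $xA_\tau+N_\tau=N_\tau(1-xQ_\tau)$, and $N_\tau$ has the sign of $K\ell$. By \eqref{crit}, the condition $(t,x)\in\cC$ is equivalent to $xk(t)>1$ if $K\ell<0$, and to $xk(t)<1$ if $K\ell>0$. The claims follow with $b:=1/\max(k,0)$.
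\end{proof}

Section 6 of \cite{DS} considers $\ell>0$ and a monotone $g$ vanishing at some $t_0\in(0,T)$, and it leaves two cases with increasing $g$ open. For $K<0$ the question is the regularity of $b$ on $[0,t_0]$. For $K>0$ the shape of $\cS$ is undetermined as well, and it is suggested there that $\cS_t=[b_1(t),b_2(t)]$ for $t<t_0$, with $b_2(t)$ possibly infinite. Theorem \ref{thm:ext} applies to both cases. In the second it shows that $\cS_t$ is either empty or an unbounded interval, so a finite upper boundary never occurs.

\begin{remark}\label{rem:zero}
Suppose that the sign conditions of Assumption \ref{ass:g} hold only on $(0,T)$. Moving the time origin to any $t_1\in(0,T)$ and applying Theorem \ref{thm:main}, we see that $b$ is finite and locally Lipschitz on $(0,T)$. One might read \cite[Assumption 4.3]{DS} as allowing $\gamma(0)=+\infty$, in the sense that $g(0)=0\ne K\ell(0)$. In case (i), Theorem \ref{thm:ext} then applies, and the choice $\tau\equiv T$ gives $k(0)\ge Q_T(0)>0$. Hence $b$ is still locally Lipschitz on all of $[0,T)$. In case (ii) we have $K\ell(0)>0$, so for each $x$ a small deterministic $\tau$ in \eqref{w} shows that $w(0,x)>0$. Then $\cS_0$ is empty, and no Lipschitz statement can include $t=0$.
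\end{remark}

\subsection{A comment on the two proofs}
The proof in \cite{DS} uses an optimal stopping time, gradient bounds for $w$ (Proposition 3.4 there), interior regularity from PDE theory (Corollary 3.5) and an analysis of $w$ for large $x$ (Lemma 3.6). It then combines the implicit function theorem with the Arzel\`a--Ascoli theorem. In case (ii) it also needs a strong Markov argument, which bounds $\EE\tau/\tE\tau$ for the optimal $\tau$ by a multiple of the initial wealth, followed by Gronwall's inequality.

None of these steps is used above. Lemma \ref{lem:means} replaces the strong Markov argument. Its constant depends only on $\sigma$ and the horizon, which is why the finiteness of $b$ needs no separate proof. The effect of the shrinking horizon, controlled in \cite{DS} by Markov's inequality, appears in pathwise form as the term $\|\varphi\|/\delta$ in \eqref{upper}. Our argument does rely on the running gain being affine in wealth and on $X^x$ being linear in $x$. For problems without this structure it is not a substitute for the method of \cite{SS,DS2}.

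\end{document}
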